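# Approximate Group Representation Networks: the optimal width for compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Group Representation Network is invariant under a finite linear group because each group element permutes its hidden nodes, possibly with changes of sign. Wood and Shawe-Taylor proposed extending this theory to approximate invariance under continuous groups. We determine the cost of the extension in which each group element permutes the nodes and preserves the weight matrices to within $\varepsilon$.

Fix a compact Lie group, an invariant target function, a depth and a sufficiently small mean-square error. Among networks with Lipschitz activations, whose gains and signals obey a sufficiently large fixed bound, the least width has order exactly $\varepsilon^{-s}$ for an integer $s$, which we characterize. The lower bound loses only a polynomial factor in the depth, gains and signals. For a continuous parity problem with $n$ inputs and $L$ hidden layers, $s$ is the least positive integer with $(s+1)s^{L-1}\ge n$. For rotations of three vectors in space, seeing orientation raises $s$ from 2 to 3 at every depth of at least two.

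Exact networks for finite groups also give approximate invariance, after an isometric embedding of the input. We show that for a faithful action the finite group can have order polynomial in $1/\varepsilon$ if and only if the identity component of the continuous group is abelian.

## 1. Introduction

One way to make a neural network invariant is to arrange that every transformation of the input is absorbed by a relabelling of the hidden nodes. Wood and Shawe-Taylor [15] developed this method for all finite linear groups, and named approximate invariance under continuous groups as the next goal.

Some approximation is unavoidable, since a connected group has no non-trivial continuous action on finitely many nodes. Passing to finite subgroups is not a general remedy: by Turing's theorem [14], the only compact connected Lie groups that finite groups approximate are the tori. We therefore keep the relabellings, allow them to preserve the weights only to within $\varepsilon$, and do not ask them to form a group. Our main result, Theorem 2.4, determines the order of the width that this requires as $\varepsilon\to0$, when the accuracy and the bounds on gains and signals are fixed. It applies to every compact Lie group, every invariant target and every depth.

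After the background below, Section 2 defines the networks and states the theorem. Section 3 proves the lower bound, using a lemma whose proof is in Appendix A, and Section 4 gives the matching construction. Section 5 computes exponents. Section 6 treats exact networks for finite groups, and Section 7 discusses the scope of the results.

### 1.1. Feedforward networks

Inputs lie in the unit ball $B$ of a finite-dimensional Euclidean space $V$. A network with $L$ hidden layers computes

$$y_0(x)=x,\qquad z_i=\sum_{j<i}W_{ij}y_j,\qquad y_i=\sigma_i(z_i)\quad(1\le i\le L+1).$$

For $i\le L$, the map $\sigma_i$ applies a 1-Lipschitz activation function at each node. Thresholds are included in these functions, which may differ between nodes. Layer $L+1$ is a single output node, and $\sigma_{L+1}$ subtracts a constant. The *width* is the largest number of nodes in a hidden layer. A ReLU node has activation $t\mapsto(t-b)_+$.

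An error $\varepsilon$ in the weights has meaning only once a scale is fixed. Using operator norms, define the *gains* by

$$g_{jj}=1,\qquad g_{ij}=\sum_{j\le m<i}\|W_{im}\|\,g_{mj}\quad(j<i).$$

The network is *$\Lambda$-bounded* if $L+1$, all the gains, and all $|y_i(x)|$ and $|z_i(x)|$ with $x\in B$ are at most $\Lambda$. In that case every $z_i$ is $\Lambda$-Lipschitz.

### 1.2. Group Representation Networks and earlier work

In a Group Representation Network (GRN) [15], each layer carries a representation $A_i$ of the group, with $W_{ij}A_j=A_iW_{ij}$ and $\sigma_i\circ A_i=A_i\circ\sigma_i$. The output carries the trivial representation. Theorem 2.4 of [15] classifies the admissible pairs of representation and activation.

The closest later work is that of Pacini, Dong, Lepri and Santin [11]. They show that, for a compact group and a continuous non-affine activation, $A_i$ consists of signed permutation matrices after a rescaling of the nodes. A connected group therefore acts trivially on such a layer. They note that their analysis does not cover discretized networks that are only approximately equivariant.

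Networks with a continuum of nodes, indexed by homogeneous spaces, are standard [6,10], and our construction discretizes them. Upper bounds on the invariance error in terms of errors in the individual layers are also known; see [2]. Our main contribution is the converse. Every bounded approximate GRN of small width, however its nodes are arranged, computes nearly the same function as a continuum network on homogeneous spaces of small dimension. We know of no earlier lower bound of this kind.

### 1.3. Definitions and notation from representation theory

Throughout, $K$ is a compact Lie group of dimension $D$ acting orthogonally on $V$, and $dk$ is its Haar probability measure. We give its Lie algebra $\mathfrak k$ an invariant inner product, scaled so that $|\xi x|\le|\xi||x|$ for $x\in V$.

Let $\mathcal H=L^2(B)$, with the uniform probability measure and the action $(k\varphi)(x)=\varphi(k^{-1}x)$. Distances between functions are taken in $\mathcal H$, or in $\mathcal H^N$ for vector-valued functions. The *orbit dimension* of a vector is the codimension of its stabilizer in $K$.

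For an orthonormal basis $\xi_1,\dots,\xi_D$ of $\mathfrak k$, the Casimir operator $-\sum\xi_i^2$ is scalar on each isotypic component of $\mathcal H$. Let $\mathcal H_R$ be the closed sum of the components where this scalar is at most $R^2$. Then

$$\|\xi v\|\le R\,|\xi|\,\|v\|\qquad(\xi\in\mathfrak k,\ v\in\mathcal H_R).\tag{1}$$

## 2. Approximate Group Representation Networks

**Definition 2.1.** A network is an *$\varepsilon$-GRN* for $K$ if, for every $k\in K$, there are signed permutation matrices $A_1(k),\dots,A_L(k)$ such that:

1. $\|W_{ij}A_j(k)-A_i(k)W_{ij}\|\le\varepsilon$ for $0\le j<i\le L+1$, where $A_0(k)$ is the action of $k$ on $V$ and $A_{L+1}(k)=1$.
2. $\sigma_i\circ A_i(k)=A_i(k)\circ\sigma_i$ for $1\le i\le L$.

Nothing is assumed about how $A_i(k)$ depends on $k$. The invariance theorem of [15] extends by the usual propagation of errors.

**Lemma 2.2.** *In a $\Lambda$-bounded $\varepsilon$-GRN,*

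$$|z_i(kx)-A_i(k)z_i(x)|\le\Lambda^4\varepsilon$$

*for all $i\ge1$, $k\in K$ and $x\in B$. In particular, the output is invariant to within $\Lambda^4\varepsilon$.*

**Proof.** Let $d_i$ be the supremum of the left side, and put $d_0=0$. Condition 2 gives $|y_j(kx)-A_j(k)y_j(x)|\le d_j$. Condition 1 then gives

$$d_i\le\sum_{j<i}\|W_{ij}\|d_j+\Lambda^2\varepsilon .$$

By induction, $d_i\le\Lambda^2\varepsilon\sum_{j=1}^ig_{ij}\le\Lambda^4\varepsilon$. □

We next define the integer that governs the width. Its definition involves neither $\varepsilon$ nor any finite network.

**Definition 2.3.** Let $s\ge0$ be an integer, and let $\mathcal F_{s,0}\subset\mathcal H$ be the space of affine functions. For $l\ge1$, let $\mathcal F_{s,l}$ be the closed span of $\mathcal F_{s,l-1}$ and all functions $f\circ\varphi$, where $f:\mathbb R\to\mathbb R$ is Lipschitz and $\varphi\in\mathcal F_{s,l-1}$ has orbit dimension at most $s$. Let $\mathcal F_{s,\infty}$ be the closure of $\bigcup_l\mathcal F_{s,l}$.

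For $1\le L\le\infty$, the *exponent* of $F\in\mathcal H$ at depth $L$ is

$$s_L(F)=\min\{s:F\in\mathcal F_{s,L}\}.$$

All these spaces are $K$-invariant. Powers of affine functions span the polynomials, so $\mathcal F_{D,1}=\mathcal H$ and $s_L(F)\le D$.

**Theorem 2.4.** *Let $F\in\mathcal H$ be $K$-invariant, let $1\le L\le\infty$, and put $s=s_L(F)$.*

1. *For every $\delta>0$ there are constants $\Lambda$ and $C$ with the following property. For every $0<\varepsilon<1$, some $\Lambda$-bounded $\varepsilon$-GRN with ReLU nodes, at most $L$ hidden layers and width at most $C\varepsilon^{-s}$ has output within $\delta$ of $F$.*

2. *Suppose that $s\ge1$. There are $\delta_0,c>0$ such that, for all $\Lambda$ and $\varepsilon>0$, every $\Lambda$-bounded $\varepsilon$-GRN with at most $L$ hidden layers and output within $\delta_0$ of $F$ has width at least*
$$c\,\Lambda^{-a}\,\varepsilon^{-s}.$$
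*The constant $a$ depends only on $K$ and $V$.*

Thus, for fixed small $\delta$ and fixed large $\Lambda$, the optimal width is $\Theta(\varepsilon^{-s})$. Fractional exponents and logarithmic factors do not occur, and no Lipschitz activation gives a better order than ReLU. Taking $L=\infty$ shows that the exponent $s_\infty(F)$ cannot be lowered even if the depth, gains and signals grow like $\varepsilon^{-o(1)}$.

## 3. The lower bound

We regard each node as a point of $\mathcal H$, namely its net input. By Lemma 2.2, the nodes of a layer and their negatives nearly cover their own orbits, in a mean-square sense. It is classical that $N$ points cannot approximate a fixed compact manifold of dimension $s+1$ with mean error of smaller order than $N^{-1/(s+1)}$ [9].

Here, however, the orbits vary with the network. They may be very thin in some directions, or wind closely around themselves. The following dichotomy provides the uniformity that we need. Its proof is in Appendix A.

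**Lemma 3.1.** *There are constants $a_0,R_0$, depending only on $K$ and the inner product on $\mathfrak k$, with the following property. For all integers $R\ge R_0$ and $0\le s<D$, each unit vector $v\in\mathcal H_R$ satisfies at least one of:*

1. *$v$ is within $1/R$ of a vector of orbit dimension at most $s$.*
2. *For all $w\in\mathcal H$ and $r>0$, the set $\{k:\|kv-w\|\le r\}$ has measure at most $R^{a_0}r^{s+1}$.*

### 3.1. A single layer

**Lemma 3.2.** *Let $z$ be the vector of net inputs to a hidden layer of a $\Lambda$-bounded $\varepsilon$-GRN of width $N$. Let $R$ and $s$ be as in Lemma 3.1. There is a vector $u$ of functions, each of orbit dimension at most $s$, such that*

$$\|z-u\|\le\eta:=\frac{(\sqrt D+1)\Lambda}{R}+\sqrt2\,\Lambda^4\varepsilon\,(4NR^{a_0})^{1/(s+1)}.$$

**Proof.** Let $v$ be the componentwise projection of $z$ onto $\mathcal H_R$. For a unit vector $\xi\in\mathfrak k$, the Lipschitz bound gives $\|\exp(t\xi)z-z\|\le\Lambda|t|$. Hence $\|\xi\Pi z\|\le\Lambda$ whenever $\Pi$ projects onto finitely many isotypic components. Summing the squares over an orthonormal basis of $\mathfrak k$, and letting $\Pi$ increase, we obtain

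$$R^2\|z-v\|^2\le D\Lambda^2.$$

Let $Z$ be the set of components of $v$ and their negatives, so that $|Z|\le2N$. The projection commutes with $K$ and with signed permutations of the components. Lemma 2.2 therefore gives

$$\sum_j\operatorname{dist}(kv_j,Z)^2\le\Lambda^8\varepsilon^2\qquad(k\in K).\tag{2}$$

If $v_j=0$, put $u_j=0$. If $v_j/\|v_j\|$ satisfies alternative 1 of Lemma 3.1, choose $u_j$ of orbit dimension at most $s$ within $\|v_j\|/R$ of $v_j$. These components contribute at most $\Lambda/R$ to $\|v-u\|$.

Let $I$ be the set of remaining indices, and put $u_j=0$ for $j\in I$. Take $r=(4NR^{a_0})^{-1/(s+1)}$. By alternative 2 and a union bound, each $j\in I$ has $\operatorname{dist}(kv_j,Z)>r\|v_j\|$ on a set of measure at least $1/2$. Integrating (2) gives

$$\sum_{j\in I}\|v_j\|^2\le2\Lambda^8\varepsilon^2/r^2 .$$

Adding the three contributions proves the lemma. □

### 3.2. The whole network

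**Theorem 3.3.** *There are $a,c_0>0$, depending only on $K$ and $V$, with the following property. Let $0\le s<D$ and $0<\delta\le1$. Suppose that a $\Lambda$-bounded $\varepsilon$-GRN with $L$ hidden layers has output at distance at least $\delta$ from $\mathcal F_{s,L}$. Then its width satisfies*

$$N\ge c_0(\delta/\Lambda)^a\,\varepsilon^{-(s+1)}.$$

**Proof.** For $i\le L$, let $e_i$ be the distance from $y_i$ to the space of vectors with all components in $\mathcal F_{s,i}$. Then $e_0=0$.

Fix $1\le i\le L$, and let $\Pi$ be the componentwise orthogonal projection onto $\mathcal F_{s,i-1}$. Since that space is linear and contains its predecessors,

$$\|z_i-\Pi z_i\|\le\sum_{j<i}\|W_{ij}\|e_j.$$

Choose $u$ for $z_i$ by Lemma 3.2. As $\Pi$ commutes with $K$, the components of $\Pi u$ still have orbit dimension at most $s$. The components of $\sigma_i(\Pi u)$ therefore lie in $\mathcal F_{s,i}$, and

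$$e_i\le\|z_i-\Pi u\|\le\sum_{j<i}\|W_{ij}\|e_j+\eta .$$

It follows that

$$\delta\le\sum_{j\le L}\|W_{L+1,j}\|e_j\le\eta\sum_{i=1}^Lg_{L+1,i}\le\Lambda^2\eta .$$

Take $R=\lceil C\Lambda^3/\delta\rceil$ with $C=\max(R_0,2\sqrt D+2)$. The first term of $\Lambda^2\eta$ is then at most $\delta/2$, so

$$N\ge\frac1{4R^{a_0}}\left(\frac{\delta}{2\sqrt2\,\Lambda^6\varepsilon}\right)^{s+1}.$$

This gives the result with $a=3a_0+6D$. □

For part 2 of Theorem 2.4, put $\delta_0=\min\{1,\tfrac12\operatorname{dist}(F,\mathcal F_{s-1,L})\}$, which is positive. An output within $\delta_0$ of $F$ is at least $\delta_0$ from $\mathcal F_{s-1,L}$, and so from $\mathcal F_{s-1,l}$ for every $l\le L$. Apply Theorem 3.3 with $s-1$ in place of $s$.

## 4. The construction

We now prove part 1 of Theorem 2.4. We first build a network with a continuum of nodes, and then sample it.

### 4.1. Continuum layers

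A *tower* is a sequence of maps $\Phi_l:B\to U_l$ into finite-dimensional orthogonal representations of $K$, formed as follows. We start with $\Phi_0(x)=x$. The map $\Phi_l$ is the direct sum of $\Phi_{l-1}$ and finitely many maps

$$\Psi(x)=\int_K\bigl(\langle\Phi_{l-1}(x),kp\rangle-b\bigr)_+\,kq\;dk.\tag{3}$$

Here $p\in U_{l-1}$, and $q$ lies in some finite-dimensional orthogonal representation. Both are required to be fixed by a closed subgroup $H$ of codimension at most $s$, which may depend on $\Psi$. Each $\Phi_l$ is equivariant and Lipschitz.

Let $\mathcal R_l$ be the set of functions $\langle\Phi_l,p\rangle-b$, over all towers, all $p\in U_l$ and all real $b$. Two towers can be merged level by level, so $\mathcal R_l$ is a linear space.

**Lemma 4.1.** *The closure of $\mathcal R_l$ contains $\mathcal F_{s,l}$.*

**Proof.** This is clear for $l=0$, and we proceed by induction. Let $\varphi\in\mathcal F_{s,l-1}$ have stabilizer $H$ of codimension at most $s$. Approximate $\varphi$ by $\langle\Phi_{l-1},p\rangle-b$. Averaging over $H$ does not increase the error, so we may assume that $H$ fixes $p$.

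On a bounded interval, a Lipschitz function is a uniform limit of combinations of constants and ReLU functions. It therefore suffices to approximate each function $\psi=(\langle\Phi_{l-1},p\rangle-b')_+$.

By the Peter–Weyl theorem, $\psi$ is a limit of functions $\int\langle kq,q'\rangle\,k\psi\,dk$, with $q,q'$ in a finite-dimensional representation. Since $H$ fixes $\psi$, replacing $q$ by its average over $H$ leaves the integral unchanged. The integral is then $\langle\Psi,q'\rangle$ for a map $\Psi$ of the form (3), so it lies in $\mathcal R_l$. □

Hence $F$ is within $\delta/2$ of some $\langle\Phi_l,p_0\rangle-b_0$, with $l$ finite and $l\le L$. Averaging over $K$, we may assume that $K$ fixes $p_0$. We fix this tower. The constants below depend on it, but not on $\varepsilon$.

### 4.2. Sampling

Consider one integral (3), and give $K/H$ an invariant Riemannian metric. Gigante and Leopardi [8] show that, for all large $M$, a compact connected Riemannian manifold of dimension $t\ge1$ has a partition into $M$ cells of equal measure and diameter $O(M^{-1/t})$. We apply this to the components of $K/H$, which are isometric, using single points if $t=0$. The result is a partition into $M=O(\varepsilon^{-s})$ cells $C_j$ of equal measure and diameter at most $\varepsilon$. Choose a point $k_jH$ in each cell, and define

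$$(Tu)_j=M^{-1/2}\langle u,k_jp\rangle,\qquad T'y=M^{-1/2}\sum_jy_j\,k_jq .$$

Then $\|T\|\le|p|$ and $\|T'\|\le|q|$.

Fix $k\in K$. The normalized measures of the sets $kC_j\cap C_m$, multiplied by $M$, form a doubly stochastic matrix. By Birkhoff's theorem there is a permutation $\pi$ such that $kC_j$ meets $C_{\pi(j)}$ for every $j$. Thus $kk_jH$ is within $2\varepsilon$ of $k_{\pi(j)}H$. The permutation matrix defined by $(Py)_{\pi(j)}=y_j$ consequently satisfies

$$\|Tk-PT\|=O(\varepsilon),\qquad\|T'P-kT'\|=O(\varepsilon),\tag{4}$$

uniformly in $k$.

Working upwards, replace each integral at level $i$ by a block of $M$ nodes in hidden layer $i$. If $\widetilde\Phi_{i-1}$ is the replacement for $\Phi_{i-1}$, the block has net input $T\widetilde\Phi_{i-1}$ and activation $(t-b/\sqrt M)_+$. If $y$ is its output, then $T'y$ replaces $\Psi$. The output of the network is $\langle\widetilde\Phi_l,p_0\rangle-b_0$.

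Each weight matrix has a bounded number of blocks. Each block is a fixed equivariant linear map, composed with at most one $T$ on the left and one $T'$ on the right. The network is therefore $O(1)$-bounded. By (4) it is an $O(\varepsilon)$-GRN, with $A_i(k)$ the direct sum of the matrices $P$ in layer $i$.

Finally, $T'y$ is a Riemann sum for (3), with $\widetilde\Phi_{i-1}$ in place of $\Phi_{i-1}$. The integrand is Lipschitz, so induction gives $\widetilde\Phi_l=\Phi_l+O(\varepsilon)$ uniformly on $B$. Replacing $\varepsilon$ by a sufficiently small constant multiple completes the proof of Theorem 2.4. □

## 5. Examples

We shall use two simple rules.

**Lemma 5.1.**

1. *If finitely many bounded functions in $\mathcal F_{s,l}$ are fixed by a common closed subgroup of codimension at most $s$, then every polynomial in them lies in $\mathcal F_{s,l+1}$.*
2. *If every non-zero vector of $V$ has orbit dimension greater than $s$, then every invariant function in $\mathcal F_{s,\infty}$ is constant.*

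**Proof.** Polynomials are spanned by powers of linear combinations, and powers are Lipschitz on bounded intervals. This proves part 1. In part 2, the only affine functions of orbit dimension at most $s$ are the constants. Hence $\mathcal F_{s,\infty}=\mathcal F_{s,0}$, whose invariant members are constant. □

### 5.1. Continuous parity

The first new experiment in [15] concerns the product of $n$ signs, which is invariant under an even number of sign changes. We replace signs by phases. For $n\ge2$, let $\mathbb T^n$ act coordinatewise on $V=\mathbb C^n$, and put

$$K=\{t\in\mathbb T^n:t_1\cdots t_n=1\},\qquad F(x)=\operatorname{Re}(x_1\cdots x_n).$$

**Theorem 5.2.** *For finite $L$, the exponent $s_L(F)$ is the least positive integer $s$ with $(s+1)s^{L-1}\ge n$. For $n\ge3$, we have $s_\infty(F)=2$.*

**Proof.** Each monomial transforms by a character of $K$. Any $s$ monomials are therefore fixed by a common subgroup of codimension at most $s$. By Lemma 5.1 and induction, a product of at most $s^l$ coordinates has real and imaginary parts in $\mathcal F_{s,l}$.

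If $(s+1)s^{L-1}\ge n$, split $x_1\cdots x_n$ into at most $s+1$ products of at most $s^{L-1}$ coordinates. Their characters have trivial product on $K$, so their common kernel still has codimension at most $s$. Hence $F\in\mathcal F_{s,L}$.

Conversely, Lemma 5.1 excludes $s=0$. Suppose that $s\ge1$ and $(s+1)s^{L-1}<n$. The full torus $\mathbb T^n$ commutes with $K$, so it preserves each $\mathcal F_{s,l}$. Identify its characters with $\mathbb Z^n$. We claim that, for $l\le L$, each character occurring in the complexification of $\mathcal F_{s,l}$ has at most $s^l$ non-zero entries. This holds for $l=0$.

Let $\varphi\in\mathcal F_{s,l-1}$ have stabilizer $H\subset K$ of codimension at most $s$. The characters occurring in $\varphi$ lie in the annihilator $Y\subset\mathbb R^n$ of the Lie algebra of $H$. This space has dimension at most $s+1$ and contains $(1,\dots,1)$. If $s+1$ of the characters were independent, they would span $Y$. Their supports would then cover all $n$ coordinates, giving $n\le(s+1)s^{l-1}$, a contradiction.

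So at most $s$ of these characters span the rest, and all are supported in a single set of at most $s^l$ coordinates. Changing the phases of the other coordinates fixes $\varphi$, and hence fixes $f\circ\varphi$. This proves the claim.

Since $s^L<n$, the function $F$ is orthogonal to $\mathcal F_{s,L}$. When $s=1$ and $n\ge3$ this holds for every $L$, which gives the last statement. □

For twelve inputs, the optimal width has order $\varepsilon^{-11}$ with one hidden layer, $\varepsilon^{-3}$ with two, and $\varepsilon^{-2}$ with three or more. The dependence on $n^{1/L}$ is analogous to that in Rossman's bounds for invariant Boolean formulas computing parity [13].

### 5.2. Rotations and reflections

Exactly equivariant networks based on products of scalar signals on the sphere are known to miss chirality [16]. Theorem 2.4 turns this observation about one architecture into a width bound for all bounded approximate GRNs.

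**Theorem 5.3.** *Let $K=SO(3)$ act on $V=(\mathbb R^3)^3$, and let $F$ be a non-constant invariant. If $F$ is also $O(3)$-invariant, then $s_L(F)=2$ for $2\le L\le\infty$. Otherwise $s_L(F)=3$ for $1\le L\le\infty$.*

**Proof.** Lemma 5.1 gives $s_L(F)\ge2$. It also puts $\langle x_i,u\rangle\langle x_j,u\rangle$ in $\mathcal F_{2,1}$ for every unit vector $u$. Averaging over $u$ gives the inner products $\langle x_i,x_j\rangle$. These generate the $O(3)$-invariant polynomials, which therefore lie in $\mathcal F_{2,2}$. This proves the first statement.

Let $O_u$ be the stabilizer of $u$ in $O(3)$. Let $\mathcal G$ be the closed span of all functions fixed by some $O_u$. This space is $O(3)$-invariant and contains the affine functions.

Suppose that $\varphi\in\mathcal G$ has orbit dimension at most 2. Then it is fixed by all rotations about some axis $u$. For a reflection $\tau\in O_u$, the function $\varphi-\tau\varphi$ lies in $\mathcal G$ and is negated by every reflection in $O_u$. For any $u'$, some reflection lies in both $O_u$ and $O_{u'}$. Thus $\varphi-\tau\varphi$ is orthogonal to $\mathcal G$, and must vanish.

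Hence $O_u$ fixes $\varphi$ and every $f\circ\varphi$. By induction, $\mathcal F_{2,\infty}\subset\mathcal G$. The same argument shows that every $SO(3)$-invariant member of $\mathcal G$ is fixed by reflections. Since $D=3$, the second statement follows. □

### 5.3. The largest exponents

The bound $s_L(F)\le D$ corresponds to sampling the whole group. Depth can always save almost the dimension of a maximal torus, and sometimes it can save no more.

**Theorem 5.4.** *Let $K$ be connected and of rank $r$.*

1. *For every $V$ and every invariant $F$, we have $s_\infty(F)\le D-r+2$.*
2. *For some non-zero $V$, every non-constant invariant has $s_\infty(F)\ge(D-r)/2$.*
3. *If $K=SU(2)^r$, then for some non-zero $V$ every non-constant invariant has $s_\infty(F)\ge D-r+1$.*

**Proof.** 1. Choose a basis of the complex-valued linear functions on $V$ consisting of weight vectors for a maximal torus. Any two monomials in this basis are fixed by a common subgroup of dimension at least $r-2$. By Lemma 5.1 and induction on the degree, every polynomial lies in $\mathcal F_{D-r+2,\infty}$.

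2. Let $V$ be a complex irreducible representation with regular highest weight, regarded as a real space. Let $v\ne0$. The orbit of $v$ under the complexification of $K$ has complex dimension at most $\dim Kv$. The closure of its image in projective space contains the unique closed orbit. That orbit is the full flag variety, of complex dimension $(D-r)/2$. So $\dim Kv\ge(D-r)/2$, and Lemma 5.1 applies.

3. Let $V$ be the outer tensor product of the irreducible representations with highest weights $3,9,\dots,3^r$. A subalgebra isomorphic to $\mathfrak{su}(2)$ projects to each factor either trivially or isomorphically. Each highest weight exceeds the sum of the smaller ones, so by the Clebsch–Gordan rule this subalgebra annihilates no non-zero vector. The stabilizer of a non-zero vector therefore has abelian Lie algebra. Zero is not a weight, so this algebra has dimension at most $r-1$. Apply Lemma 5.1. □

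For the tori of Theorem 5.2 with $n\ge3$, part 1 is an equality.

## 6. Exact networks for finite groups

One might prefer to use the finite theory of [15] unchanged, putting all the error into the input layer. In this section we assume that $K\subset O(V)$.

**Definition 6.1.** An *$\varepsilon$-model* of $K$ is a finite group $\Gamma\subset O(E)$ together with a linear isometry $J:V\to E$, such that for each $k\in K$ some $\gamma\in\Gamma$ has $\|\gamma J-Jk\|\le\varepsilon$.

Suppose that a GRN for $\Gamma$ has signed permutation hidden layers and weights of bounded norm. Composing it with $J$ gives an $O(\varepsilon)$-GRN for $K$.

Despite Turing's theorem, such models always exist, by the familiar device of averaging over sampled group elements. Choose $k_1,\dots,k_M$ as in Section 4.2 with $H$ trivial, so that $M=O(\varepsilon^{-D})$. Put

$$E=V^M,\qquad Jx=M^{-1/2}(k_1^{-1}x,\dots,k_M^{-1}x),$$

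and let $\Gamma=S_M$ permute the summands. The permutations $\pi$ of Section 4.2 show that this is an $O(\varepsilon)$-model.

Now let $g$ be an ordinary ReLU network with one hidden layer that approximates an invariant $F$. The function $M^{-1}\sum_jg(\sqrt M\,w_j)$ on $E$ is computed by an exact GRN for $S_M$, with bounded weight norms and width $O(\varepsilon^{-D})$. On the input $Jx$ it is a Riemann sum for the $K$-average of $g$, and so approximates $F$. By Theorems 2.4 and 5.3, this width is optimal in order for the rotation invariants of Section 5.2 that see orientation.

The width is polynomial in $1/\varepsilon$, but the order of the group is not. The next theorem shows that this cannot be avoided, however large $E$ is.

**Theorem 6.2.** *The following are equivalent.*

1. *For some $p$, the group $K$ has $\varepsilon$-models with $|\Gamma|\le\varepsilon^{-p}$ for arbitrarily small $\varepsilon$.*
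2. *The identity component of $K$ is abelian.*

We use the theorem of Breuillard, Green and Tao [5, Theorem 1.6]: for each $Q$ there is an integer $t$ with the following property. Let $A$ be a finite symmetric subset of a group, containing the identity, such that $A^2$ is covered by $Q$ left translates of $A$. Then there are subgroups $H\trianglelefteq\Gamma_0$ such that $H\subset A^4$, the quotient $\Gamma_0/H$ is nilpotent of step at most $t$, and $t$ left cosets of $\Gamma_0$ cover $A$. Benjamini, Finucane and Tessera [1] used this theorem in a related way, to identify scaling limits of transitive graphs.

**Proof.** Suppose that the identity component is a torus. Some finite subgroup meets every component of $K$ [4]. Its product with the $m$-torsion subgroup of the torus is an $O(1/m)$-dense subgroup of order $O(m^D)$. This gives statement 1.

Conversely, take a model as in statement 1, with $\varepsilon$ small. Let $S$ be the set of $\gamma\in\Gamma$ for which $\|\gamma J-Jk\|\le\varepsilon$ for some $k\in K$. It is symmetric and contains the identity. Since $|\Gamma|\le\varepsilon^{-p}$, the pigeonhole principle gives an integer $m$ with

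$$\varepsilon^{-1/4}\le m\le\varepsilon^{-1/2},\qquad|S^{5m}|\le Q|S^m|,\qquad Q=5^{5p}.$$

By Ruzsa's covering lemma, the cited theorem applies to $A=S^{2m}$. We may assume that $2m\ge t$.

For $\gamma\in S$, two of $1,\gamma,\dots,\gamma^t$ lie in the same left coset of $\Gamma_0$, so $\gamma^{t!}\in\Gamma_0$. Let $w(X)$ be the iterated commutator of $X_0^{t!},\dots,X_t^{t!}$. On tuples from $S$, this word takes values in $H$.

Put $\theta=8m\varepsilon\le8\sqrt\varepsilon$. Each $h\in H$ satisfies $\|hJ-Jk\|\le\theta$ for some $k\in K$. The average of $hJJ^{\mathsf T}h^{-1}$ over $H$ is therefore within $2\theta$ of the projection $JJ^{\mathsf T}$. Its spectral projection $P$ for eigenvalues above $1/2$ commutes with $H$ and is within $4\theta$ of $JJ^{\mathsf T}$. For small $\varepsilon$, the rank of $P$ is $\dim V$.

By Jordan's theorem there is an integer $j\ge1$, depending only on $\dim V$, such that the $j$th powers of elements of $H$ commute on the range of $P$. Take disjoint tuples of variables $X,X'$, and put

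$$u=[\,w(X)^j,\ w(X')^j\,].$$

This is a non-trivial word that does not depend on $\varepsilon$. Its values on tuples from $S$ fix the range of $P$ pointwise, so they move $J$ by at most $8\theta$.

Given a tuple $\mathbf k$ from $K$, choose a corresponding tuple from $S$. We obtain

$$\|u(\mathbf k)-1\|\le|u|\varepsilon+8\theta,$$

where $|u|$ is the length of the word. Letting $\varepsilon\to0$ shows that $u$ is identically 1 on $K$. If the identity component were non-abelian, it would contain $SU(2)$ or $SO(3)$, and hence free groups of every finite rank. This is a contradiction. □

## 7. Conclusions

The relabelling method of [15] extends to every compact Lie group. For bounded networks and a fixed small error, its cost is an integer power of $1/\varepsilon$, determined by the dimensions of the orbits through which the computation must pass. Depth can lower this power dramatically, as it does for parity, but Theorem 5.4 shows that the power can remain large at every depth.

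Two limits on the lower bound should be noted.

- **It concerns invariance certified by relabelling nodes.** An unconstrained ReLU network approximates a fixed invariant polynomial uniformly to within $\varepsilon$ with $O(\log(1/\varepsilon))$ nodes [17]. Methods that rely on spectral interpolation can likewise have an output error much smaller than their $\varepsilon$ in Definition 2.1.
- **A polynomial loss in $\Lambda$ is necessary.** Take a fixed ReLU network with one hidden layer and no direct connection from input to output. Multiply its input weights and hidden thresholds by $\varepsilon$, and its output weights by $1/\varepsilon$. The result is an $O(\varepsilon)$-GRN of constant width, with $A_1(k)$ the identity and $\Lambda=O(1/\varepsilon)$.

We have not determined the best value of $a$ in Theorem 2.4, or the rate at which the order of the group must grow in Theorem 6.2.

## Appendix A: Proof of Lemma 3.1

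Throughout, $v\in\mathcal H_R$ is a unit vector and $R$ is a sufficiently large integer. Constants depend only on $K$ and the inner product on $\mathfrak k$. Let $\lambda_1\ge\dots\ge\lambda_D$ be the singular values of the linear map $\xi\mapsto\xi v$.

If $\lambda_{s+1}$ is very small, we find first a subalgebra and then a closed subgroup that nearly fixes $v$. Otherwise we bound the measure directly. The use of the Łojasiewicz inequality to pass from an approximate subalgebra to an exact one is borrowed from effective equidistribution; see [7].

**Lemma A.1.** *Put $a_1=3D^2+2$. Suppose that a subalgebra $\mathfrak h\subset\mathfrak k$ satisfies $\|\xi v\|\le R^{-a_1}|\xi|$ for all $\xi\in\mathfrak h$. Then $v$ is within $1/R$ of a vector fixed by a closed subgroup of dimension $\dim\mathfrak h$.*

**Proof.** Write $\mathfrak h=\mathfrak s\oplus\mathfrak z$, with $\mathfrak s$ semisimple and $\mathfrak z$ the centre. There are finitely many conjugacy classes of semisimple subalgebras in $\mathfrak k$ [12]. After conjugating $\mathfrak h$ and translating $v$, we may therefore assume that $\mathfrak s$ belongs to a fixed finite list. We may also assume that $\mathfrak z\subset\mathfrak t$, the Lie algebra of a fixed maximal torus in the centralizer of $\mathfrak s$.

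The connected subgroup $S$ with Lie algebra $\mathfrak s$ is compact. Each of its elements is $\exp\xi$ for some $\xi\in\mathfrak s$ with $|\xi|=O(1)$.

The subgroup $\exp\mathfrak z$ need not be closed, so we perturb it. Let $e_1,\dots,e_m$ be an orthonormal basis of $\mathfrak z$. Express these vectors in a fixed basis of the lattice $\{\ell\in\mathfrak t:\exp\ell=1\}$, and apply Dirichlet's theorem to the resulting coordinates, of which there are at most $D^2$. We obtain an integer $1\le q\le R^{3D^2}$ and lattice vectors $\ell_i$ with

$$|qe_i-\ell_i|=O(R^{-3}).$$

For large $R$ the $\ell_i$ are independent. Hence $T=\{\exp\sum t_i\ell_i:0\le t_i\le1\}$ is a torus of dimension $m$ commuting with $S$. Since $\mathfrak t\cap\mathfrak s=0$, the closed subgroup $ST$ has dimension $\dim\mathfrak h$. By (1),

$$\|\ell_iv\|\le qR^{-a_1}+O(R^{-2})=O(R^{-2}).$$

We always have $\|\exp(\xi)v-v\|\le\|\xi v\|$, so every element of $ST$ moves $v$ by $O(R^{-2})$. The average of $v$ over $ST$ is the required vector. □

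**Lemma A.2.** *There is a constant $a_3>0$ such that, if $\lambda_{s+1}\le R^{-(s+1)a_3}$, then $v$ satisfies alternative 1 of Lemma 3.1.*

**Proof.** For a subspace $\mathfrak u\subset\mathfrak k$, let $\Delta(\mathfrak u)$ be the largest distance from $[\xi,\zeta]$ to $\mathfrak u$, over unit vectors $\xi,\zeta\in\mathfrak u$. On each Grassmannian this is a continuous semialgebraic function, whose zeros are the subalgebras.

By the Łojasiewicz inequality [3, Corollary 2.6.7], the distance to the zero set is at most a constant times a positive power of $\Delta$. If the zero set is empty, $\Delta$ has a positive minimum. There is consequently a constant $a_2$ with the following property. If $\Delta(\mathfrak u)\le R^{-a_2}$, then some subalgebra $\mathfrak h$ of the same dimension has its orthogonal projection within $R^{-a_1-2}$ of that of $\mathfrak u$.

Put $a_3=\max(a_1+1,a_2+2)$. Let $t\ge0$ be least such that $\lambda_{t+1}\le R^{-(t+1)a_3}$. Then $t\le s$. Let $\mathfrak u$ be the span of the singular directions numbered $t+1,\dots,D$.

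If $t=0$, then $\mathfrak u=\mathfrak k$ and $\Delta(\mathfrak u)=0$. Otherwise $\lambda_t>R^{-ta_3}$. For unit vectors $\xi,\zeta\in\mathfrak u$, inequality (1) gives

$$\lambda_t\operatorname{dist}([\xi,\zeta],\mathfrak u)\le\|[\xi,\zeta]v\|\le2R\lambda_{t+1}.$$

In either case $\Delta(\mathfrak u)\le2R^{1-a_3}\le R^{-a_2}$.

The resulting subalgebra $\mathfrak h$ has codimension $t$, and each unit vector $\xi\in\mathfrak h$ satisfies

$$\|\xi v\|\le\lambda_{t+1}+R\cdot R^{-a_1-2}\le R^{-a_1}.$$

Lemma A.1 now applies. □

**Lemma A.3.** *If $0<\lambda\le1$ and $\lambda_{s+1}\ge\lambda$, then for all $w\in\mathcal H$ and $r>0$ the set $\{k:\|kv-w\|\le r\}$ has measure at most $(16R^2r/\lambda^2)^{s+1}$.*

**Proof.** Let $X$ be the ball of radius $\rho=\lambda/(4R^2)$ in the span of the first $s+1$ singular directions. By (1) and the exponential series, the derivative of $\xi\mapsto\exp(\xi)v-\xi v$ on $X$ has norm at most

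$$R(e^{R\rho}-1)\le2R^2\rho=\lambda/2 .$$

It follows that

$$\|\exp(\xi)v-\exp(\xi')v\|\ge\tfrac12\lambda|\xi-\xi'|\qquad(\xi,\xi'\in X).$$

For fixed $k$, the set of $\xi\in X$ with $\|k\exp(\xi)v-w\|\le r$ therefore has diameter at most $4r/\lambda$. It occupies a fraction at most $(4r/(\lambda\rho))^{s+1}$ of $X$. If $k$ is Haar distributed and $\xi$ is independent and uniform in $X$, then $k\exp\xi$ is Haar distributed. Averaging over $k$ proves the lemma. □

To prove Lemma 3.1, put $\lambda=R^{-(s+1)a_3}$. If $\lambda_{s+1}\le\lambda$, Lemma A.2 gives alternative 1. Otherwise Lemma A.3 gives alternative 2, with $a_0=D(3+2Da_3)$ once $R\ge16$. □
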